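# Forced Multiplicity of Fréchet Means on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet mean of data on a manifold need not be unique, but the familiar examples with many means rely on symmetry. We show that large sets of means are forced by topology and occur for every metric. On any closed Riemannian or Finsler manifold, any finite data set can be given at least $k+1$ Fréchet means by adding $k$ points with prescribed positive weights. In particular, some $N$ points have at least $N$ means. Moreover, replacing a fraction $\varepsilon$ of any distribution can produce a set of means whose one-dimensional Hausdorff measure is at least a constant times $\varepsilon$. This second result also holds on complete manifolds, for compactly supported distributions with a mean that has a cut point. A flat torus in each dimension shows that neither the dimension one nor the order $\varepsilon$ can be improved. Finally, after a generic perturbation of the metric by an exact one-form, $N$ equally weighted points on a closed $d$-manifold have at most $dN+1$ means. On orientable surfaces of genus at least two, this number is attained for every $N\ge2$.

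**Keywords:** Riemannian Manifolds, Finsler Manifolds, Fréchet Mean, Non-uniqueness, Topological Complexity

**Mathematics Subject Classification** 53C22, 53C60, 55M30, 62R30

## 1 Introduction

Data on a manifold can have more than one mean. The *Fréchet means* [1] of points $a_1,\dots,a_N\in\mathcal M$ with weights $w_i>0$ are the elements of

$$
\operatorname*{arg\,min}_{y\in\mathcal M}\ \sum_{i=1}^N w_i\operatorname{dist}^2(y,a_i). \tag{1}
$$

The two poles of a round sphere have the whole equator as their set of means, and $N$ equally spaced points on a circle have $N$ means. Both examples are highly symmetric. One might hope that a metric without symmetries, such as a metric learned from data, allows only a few competing means.

The question matters for computation. Rygaard, Hauberg and Markvorsen [2] replace Eq. 1 by a joint problem for the mean and the curves connecting it to the data,

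$$
\min_{y,\,\gamma_1,\dots,\gamma_N}\ \sum_{i=1}^N w_i\int_0^1F^2(\dot\gamma_i(t))\,\mathrm dt,\qquad \gamma_i(0)=y,\quad\gamma_i(1)=a_i, \tag{2}
$$

where $F$ is a Riemannian or Finsler norm. Their algorithm is local, and they suggest comparing runs from several initial curves to identify the global solution. This raises the question of how many solutions compete, and how many runs are needed. To our knowledge, the strongest earlier result for an arbitrary closed Riemannian manifold is that of Huckemann and Lytchak [3], who show that one added point of small weight can always create *two* means.

**In this paper**, we use the joint problem in Eq. 2 to measure how large the set of means can be forced to become. On every closed Riemannian or Finsler manifold, we prove the following.

- Adding $k$ suitable points to any finite data set creates at least $k+1$ means, and more if the cohomology is richer (Theorem 3).
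- Among solvers whose outputs depend continuously on $N$ data points, at least $N$ are needed to always reach the optimal average squared distance within $c/N^2$ (Proposition 4).
- Every distribution is within total variation distance $\varepsilon$ of one whose set of means has one-dimensional Hausdorff measure at least $c\varepsilon$ (Theorem 5).

Here $c>0$ depends only on the manifold and its metric. Distributions with uncountably many means are therefore dense, whatever the metric. We also prove matching upper bounds for certain flat tori, and for generic Finsler perturbations of closed orientable surfaces of genus at least two (Propositions 6 and 7).

## 2 Background and related work

**A Finsler manifold** is here a connected smooth manifold $\mathcal M$ without boundary, of dimension $d\ge1$, with a positively homogeneous function $F:T\mathcal M\to[0,\infty)$. Away from the zero section, $F$ is smooth and positive, and $F^2$ has positive definite Hessian on each tangent space [4]. Hence $F^2$ is strictly convex on each tangent space and has a locally Lipschitz derivative on $T\mathcal M$. Riemannian norms are a special case.

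We call $\mathcal M$ *complete* if it is forward and backward complete, and *closed* if it is compact. The distance need not be symmetric. Diameters in $\mathcal M$ and the one-dimensional Hausdorff measure $\mathcal H^1$, which we call *length*, refer to $\max\{\operatorname{dist}(x,y),\operatorname{dist}(y,x)\}$.

**A leg** from $y$ to $a$ is the initial velocity of a minimizing geodesic, that is, a vector $v\in T_y\mathcal M$ with $\operatorname{Exp}(v)=a$ and $F(v)=\operatorname{dist}(y,a)$. On a complete manifold any two points are joined by a leg, and the legs form a closed subset of $T\mathcal M$. A point $o$ *has a cut point* if some vector in $T_o\mathcal M$ is not a leg. On a closed manifold every point has a cut point.

In a chart we record a vector by its base point and momentum,

$$
\zeta(v)=(y,p(v))\in\mathbb R^{2d},\qquad p(v)=\partial_vF^2(v).
$$

The map $\zeta$ is continuous and injective. All our charts contain the ball $B_3$, where $B_\rho$ is the closed Euclidean ball of radius $\rho$ about the origin.

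**The set of Fréchet means** of a non-zero, finite, compactly supported measure $\mu$ on a complete manifold is the non-empty compact set

$$
\operatorname{FM}(\mu)=\operatorname*{arg\,min}_{y\in\mathcal M}\Phi_\mu(y),\qquad \Phi_\mu(y)=\int\operatorname{dist}^2(y,a)\,\mathrm d\mu(a).
$$

The convention with the mean as end point is covered by replacing $F(v)$ with $F(-v)$. If measures on a fixed compact set converge weakly, their functions $\Phi$ converge locally uniformly, so limits of means are means.

**Uniqueness and non-uniqueness.** The mean is unique for sufficiently concentrated data [5, 6, 7]. On a complete Riemannian manifold it is also unique for almost every configuration of $N$ equally weighted points [8]. The circle is analysed in detail in [9], and nearby non-uniqueness limits the accuracy of every estimator [10].

Topological obstructions to continuous means are classical [11]. Casado, Cuerno and Santos-Rodríguez [12] found non-uniqueness near every Dirac measure on a closed Riemannian manifold. Huckemann and Lytchak [3] found it near every measure, in a setting that also includes non-contractible Alexandrov spaces. They use the fact that a mean is joined to each atom by only one minimizing geodesic [13, 14], so that a continuously varying mean yields a homotopy. Our proof of Theorem 3 starts from the same observation.

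**Topological complexity.** The unknown in Eq. 2 is a star of $N$ curves with prescribed tips. The obstruction to choosing such a star continuously is the higher topological complexity of $\mathcal M$, which is bounded below by cup products [15, 16, 17]. Versions that allow a continuously varying, finitely supported probability measure on paths were introduced in [18, 19], with rational cohomological bounds in [18, 20]. The minimizers of Eq. 2 do not come with such probabilities, and they can appear, vanish and merge as the data move. We therefore need a bound for arbitrary maps with finite fibres.

## 3 Counting Fréchet means

We first show that near a minimizer, only a small share of the data can change geodesic. The estimate is in the spirit of Mather's graph theorem [21]. In the Riemannian case, its last assertion is due to [13, 14].

**Lemma 1 (Stability of the geodesics).** *Let $\mathcal M$ be complete, let $K\subset\mathcal M$ be compact, and fix a chart. There is a constant $C_1$ with the following property. Let $\mu$ be a probability measure on $K$ with $\mu\ge\sum_{i=1}^k w_i\delta_{a_i}$, where $w_i>0$. Let $y_0\in B_1$ satisfy $\Phi_\mu(y_0)\le\min\Phi_\mu+\tau$, and let $0<r\le1/(2\sqrt d)$. Let $\omega_i$ be the Euclidean diameter of*

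$$
\{\zeta(v): v\text{ is a leg from some }y\text{ with }|y-y_0|\le r\text{ to }a_i\}.
$$

*Then*

$$
\sum_{i=1}^k w_i\,\omega_i\le C_1\Big(r+\frac\tau r\Big). \tag{3}
$$

*In particular, there is exactly one leg from each mean of $\mu$ to each atom of $\mu$.*

*Proof.* See Appendix A.1. ∎

Thus a mean determines its geodesics, and counting means is the same as counting minimizers of Eq. 2. The count rests on the following variant of the bounds in [18, 20]. Its proof uses alternating cochains, an idea familiar from [22].

**Lemma 2 (Maps with finite fibres).** *Let $f:Z\to X$ be a continuous surjection of compact metric spaces with at most $m$ points in each fibre. If the Čech classes $u_1,\dots,u_m\in\check H^*(X;\mathbb Q)$ satisfy $f^*u_i=0$, then $u_1\cdots u_m=0$.*

*Proof.* See Appendix A.2. ∎

For closed $\mathcal M$, let $\ell(\mathcal M)$ be the largest number of rational cohomology classes of positive degree with non-zero product on a finite cover of $\mathcal M$. The top class of an oriented cover shows that $\ell(\mathcal M)\ge1$. Let $z_N(\mathcal M)$ be the largest number of classes in $H^*(\mathcal M^N;\mathbb Q)$ that vanish on the diagonal and have non-zero product.

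**Theorem 3 (Number of means).** *Let $\mathcal M$ be a closed Finsler manifold.*

1. *Let $\mu$ be a finite measure with at least one atom, and let $w_1,\dots,w_k>0$. There are points $a_1,\dots,a_k$ such that $\mu+\sum_iw_i\delta_{a_i}$ has at least $k\,\ell(\mathcal M)+1$ means.*
2. *For any $N\ge2$ positive weights, there are $N$ points with these weights whose number of means is at least*
$$
1+\max\{(N-1)\ell(\mathcal M),\,z_N(\mathcal M)\}\ \ge\ N .
$$

*Proof.* See Appendix A.3. ∎

The bound $N$ is attained on the round circle. The antipodes of the data cut it into at most $N$ arcs, and the objective is strictly convex on each arc [9].

A related obstruction applies even if we ask for only one approximate mean. Write $\Phi_a$ for the objective in Eq. 1 with $w_i=1/N$.

**Proposition 4 (Number of restarts).** *For every closed Finsler manifold there is $c>0$ with the following property. If $N\ge2$ and the continuous maps $y_1,\dots,y_m:\mathcal M^N\to\mathcal M$ satisfy*

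$$
\min_j\Phi_a(y_j(a))\le\min\Phi_a+\frac c{N^2}\qquad\text{for all }a\in\mathcal M^N,
$$

*then $m\ge N$.*

*Proof.* See Appendix A.4. ∎

## 4 Mean sets of positive length

Theorem 3 does not say how far apart the means are, so they might collapse to one point as $k\to\infty$. We now show that they can be kept apart at all scales at once. A single cut point suffices for this, and the manifold need not be compact.

**Theorem 5 (Positive length).** *Let $\mathcal M$ be a complete Finsler manifold, let $\mu$ be a compactly supported probability measure, and suppose that some $o\in\operatorname{FM}(\mu)$ has a cut point. There are constants $\lambda\in(0,1)$ and $C<\infty$ and a compact set $K$ such that the following hold for every $\varepsilon\in(0,1]$.*

1. *Let $w_1,\dots,w_k>0$ have sum $w\le\lambda\varepsilon$, and for $a\in K^k$ put*
$$
\mu_a=(1-\varepsilon)\mu+(\varepsilon-w)\delta_o+\sum_{i=1}^kw_i\delta_{a_i}.
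$$
*For some $a$, the measure $\mu_a$ has at least $k+1$ means. For some possibly different $a$, there are $y_1,\dots,y_k\in\operatorname{FM}(\mu_a)$, with repetitions allowed, such that*
$$
\sum_{i:\ y_i\in E}w_i\ \le\ 3^d\max_iw_i+C\operatorname{diam}E\qquad\text{for every }E\subset\mathcal M. \tag{4}
$$
2. *There is a probability measure $\nu$ on $K$ such that*
$$
\mathcal H^1\Big(\operatorname{FM}\big((1-\varepsilon)\mu+\varepsilon\nu\big)\Big)\ \ge\ \frac{\lambda}{C}\,\varepsilon . \tag{5}
$$

*If $\mathcal M$ is closed, every probability measure satisfies the hypotheses, and $\lambda$ and $C$ can be chosen to depend only on $(\mathcal M,F)$.*

*Proof.* See Appendix A.5. ∎

The proof orders candidate means by their binary expansions in a chart, and assigns one quantile range of this order to each added point. Topology gives a position of the data at which every point changes geodesic within its own range. By Lemma 1, the points that do so inside a cube of side $r$ have total weight $O(r)$. The means must therefore spread out.

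Eq. 4 also applies to unweighted samples. Take $\varepsilon=1$, $w_i=1/N$ and $k=\lfloor\lambda N\rfloor$, where $N\ge1/\lambda$. We obtain $N$ points such that, for every $r>0$, covering their means takes at least $c\min\{N,1/r\}$ sets of diameter $r$, with $c>0$ independent of $N$ and $r$.

## 5 Upper bounds

Since $\ell(\mathbb T^d)=d$, the next result shows that Theorem 3(1) is sharp for tori. It also shows that Eq. 5 has the best possible dimension and order in $\varepsilon$, for every $d$. The proof is a submodularity argument in the sense of Topkis [23].

**Proposition 6 (A flat torus).** *For every $d\ge1$ there are a flat Riemannian $d$-torus, a probability measure $\mu$ on it with an atom, and constants $\varepsilon_0,C_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every probability measure $\nu$, the set $\operatorname{FM}((1-\varepsilon)\mu+\varepsilon\nu)$ lies on a curve of length at most $C_0\varepsilon$. If $\nu$ is supported on $k$ points, this set has at most $kd+1$ elements.*

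*Proof.* See Appendix A.6. ∎

Linear growth in $N$ is also the correct order on every closed manifold, after an arbitrarily small change of the metric. Let $\mathcal U$ be the open set of $f\in C^\infty(\mathcal M)$ for which $F+\mathrm df$ is positive on non-zero vectors. For such $f$, the function $F+\mathrm df$ is a Finsler metric. If $F$ is Riemannian, it is a Randers metric, the class used to model wind in [2]. The following count is modelled on the theorem of Bernard and Contreras for minimizing measures of Lagrangians [24].

**Proposition 7 (Generic upper bound).** *Let $(\mathcal M,F)$ be closed. For all $f$ in a residual, hence dense, subset of $\mathcal U$ and all $N\ge1$, any $N$ equally weighted points have at most $dN+1$ means with respect to $F+\mathrm df$.*

*Proof.* See Appendix A.7. ∎

## 6 Examples

Table 1 bounds the largest number of means of $N\ge2$ equally weighted points.

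| Manifold | $\ell(\mathcal M)$ | Lower bound, every metric | Upper bound, generic $F+\mathrm df$ |
|---|---|---|---|
| $\mathbb S^d$, $d$ odd | $1$ | $N$ | $dN+1$ |
| $\mathbb S^d$, $d$ even | $1$ | $N+1$ | $dN+1$ |
| $\mathbb{CP}^n$ | $n$ | $nN+1$ | $2nN+1$ |
| $\mathbb T^d$ | $d$ | $d(N-1)+1$ | $dN+1$ |
| Orientable surface, genus $\ge2$ | $2$ | $2N+1$ | $2N+1$ |

**Table 1.** Bounds from Theorem 3 and Proposition 7. They coincide in the last row.

The first and fourth rows follow from the value of $\ell(\mathcal M)$. The others use products that are standard in topological complexity [15, 16, 17]. Write $u_i$ for the pull-back of a class $u$ from the $i$th factor of $\mathcal M^N$, so that $u_i-u_1$ vanishes on the diagonal.

If $u$ has even degree and $u^n\ne0=u^{n+1}$, then $\big(\sum_{i\ge2}(u_i-u_1)\big)^{nN}$ is a non-zero multiple of $u_1^n\cdots u_N^n$. This gives the second and third rows. In genus at least two, choose classes of degree one with $\alpha\beta=\alpha'\beta'=u\neq0$, such that each product of a primed and an unprimed class is zero. Then

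$$
(\alpha'_2-\alpha'_1)(\beta'_2-\beta'_1)\prod_{i=2}^N(\alpha_i-\alpha_1)(\beta_i-\beta_1)=2u_1\cdots u_N\ne0,
$$

which gives the last row.

Rational coefficients are essential in Theorem 3. Two points on the round $\mathbb{RP}^d$ have at most two means, although its cup-length modulo two is $d$.

## 7 Conclusion

Treating the mean and its geodesics as one unknown reveals how much non-uniqueness a manifold must carry. On every closed Riemannian or Finsler manifold, the worst-case number of means grows at least linearly with the sample size, and arbitrarily small contamination can produce a set of means of positive length. No choice of metric removes either effect.

**Limitations.** The results are worst-case and non-constructive, and they are consistent with almost sure uniqueness of Riemannian sample means [8]. We do not show that the set in Eq. 5 contains an arc, or that $\nu$ can be given a density. Proposition 4 does not cover solvers whose line searches, stopping tests or chart choices make them discontinuous. Proposition 7 uses Finsler perturbations, and we have not proved its analogue for generic Riemannian metrics.

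# Appendix

## A Proofs and derivations

We use the classical Lusternik–Schnirelmann argument in the following form. If open sets $X_1,\dots,X_m$ cover $X$ and $u_j\in H^*(X)$ vanishes on $X_j$, then $u_1\cdots u_m=0$. Indeed, $u_j$ lifts to $H^*(X,X_j)$, so the product lifts to $H^*(X,X)=0$. We write $\mathrm{pr}_i$ for the projection of a product onto its $i$th factor.

### A.1 Stability of the geodesics

*Proof of Lemma 1.* Let $v$ be a leg from $y\in B_2$ to $a\in K$, and put $\gamma(t)=\operatorname{Exp}(tv)$. These geodesics have bounded speed, so $\gamma([0,t_0])\subset B_{5/2}$ for some $t_0\in(0,1]$ independent of $v$.

For $|z|\le1/2$, replace $\gamma$ on $[0,t_0]$ by $\gamma(t)+(1-t/t_0)z$. The new curve runs from $y+z$ to $a$. Its energy $\int_0^1F^2$ has a uniformly Lipschitz gradient in $z$, and by the first variation formula the gradient at $z=0$ is $-p(v)$. Since energy bounds squared distance from above,

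$$
\operatorname{dist}^2(y+z,a)\le\operatorname{dist}^2(y,a)-p(v)\cdot z+\Lambda|z|^2
$$

for a constant $\Lambda$. After enlarging $\Lambda$, this holds whenever $y,y+z\in B_2$. It says that

$$
h_a(y)=\Lambda|y|^2-\operatorname{dist}^2(y,a)
$$

has the subgradient $g(v)=2\Lambda y+p(v)$ at $y$. In particular, $h_a$ is convex on $B_2$.

For $|z|\le1$ put $\Delta_a(z)=h_a(y_0+z)+h_a(y_0-z)-2h_a(y_0)$. This function is non-negative, even and convex. Since $\Phi_\mu(y_0\pm z)\ge\Phi_\mu(y_0)-\tau$,

$$
\sum_iw_i\Delta_{a_i}(z)\le\int\Delta_a(z)\,\mathrm d\mu(a)\le2\Lambda|z|^2+2\tau .
$$

Let $D_i=\sum_{l=1}^d\Delta_{a_i}(2\sqrt d\,r\,e_l)$, where the $e_l$ are the coordinate vectors. Then

$$
\sum_iw_iD_i\le8d^2\Lambda r^2+2d\tau. \tag{6}
$$

The convex hull of the points $\pm2\sqrt d\,r\,e_l$ contains $B_{2r}$, so $\Delta_{a_i}\le D_i$ on $B_{2r}$.

Fix a leg $v_0$ from $y_0$ to $a_i$, and put $\hat h(z)=h_{a_i}(y_0+z)-h_{a_i}(y_0)-g(v_0)\cdot z$. Then $\hat h\ge0$ and $\hat h(z)+\hat h(-z)=\Delta_{a_i}(z)$, so $\hat h\le D_i$ on $B_{2r}$. Let $v$ be a leg from $y$ to $a_i$, where $|y-y_0|\le r$. For every unit vector $n$,

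$$
D_i\ge\hat h(y-y_0+rn)\ge\hat h(y-y_0)+r\,(g(v)-g(v_0))\cdot n .
$$

Hence $|g(v)-g(v_0)|\le D_i/r$, and so $\omega_i\le2(1+2\Lambda)r+2D_i/r$. Together with Eq. 6 and $\sum_iw_i\le1$, this proves Eq. 3.

For the last assertion, centre the chart at a mean, take $\tau=0$ and let $r\to0$. All legs to a given atom then have the same value of $\zeta$, so they coincide. ∎

### A.2 Maps with finite fibres

*Proof of Lemma 2.* For non-empty open $U\subset X$, let $A(U)$ be the space of locally constant functions $f^{-1}(U)\to\mathbb Q$. Let $e\in A(U)$ be the constant function $1$, which is non-zero because $f$ is onto, and put $B(U)=A(U)/\mathbb Qe$. We use two standard facts.

- Since $f$ is proper with finite fibres, the stalk of $A$ at $x$ is $\mathbb Q^{f^{-1}(x)}$, and $\check H^*(X;A)\cong\check H^*(Z;\mathbb Q)$. Under this isomorphism, the inclusion $\mathbb Q\to A$ induces $f^*$ [25, §II.11].
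- A presheaf with zero stalks on a paracompact space has zero Čech cohomology [26, §6.7].

The stalks of $B$ have dimension at most $m-1$. Therefore

$$
\check H^*\big(X;{\textstyle\bigwedge^m}B\big)=0. \tag{7}
$$

Multiplication by $e$ gives exact sequences of presheaves

$$
0\to{\textstyle\bigwedge^{p-1}}B\xrightarrow{\ e\wedge\ }{\textstyle\bigwedge^{p}}A\to{\textstyle\bigwedge^{p}}B\to0 .
$$

Give a Čech $q$-cochain $x$ with values in $\bigwedge^pA$ the degree $|x|=p+q$. Define its product with a $q'$-cochain $y$ by $xy=(-1)^{pq'}x\smile y$. This product is associative, and the Čech differential $\partial$ satisfies

$$
\partial(xy)=(\partial x)y+(-1)^{|x|}x\,\partial y,\qquad xe=(-1)^{|x|}ex .
$$

Up to sign, the connecting maps $D:\check H^q(X;\bigwedge^pB)\to\check H^{q+1}(X;\bigwedge^{p-1}B)$ are given by the following rule, which we take as their definition. Lift a cocycle to a cochain $x$ with values in $\bigwedge^pA$, write $\partial x=ex'$, and project $x'$ to $\bigwedge^{p-1}B$. For $p=0$ we set $D=0$. If $\partial x=ex'$ and $\partial y=ey'$, the identities above give

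$$
\partial(xy)=e\,(x'y+xy').
$$

Thus $D$ obeys the Leibniz rule without signs.

Since $f^*u_i=0$, the long exact sequence for $p=1$ provides classes $b_i\in\check H^*(X;B)$ with $Db_i=u_i$. As $D^2b_i=0$, the Leibniz rule yields

$$
D^m(b_1\cdots b_m)=m!\,u_1\cdots u_m .
$$

The left side is zero by Eq. 7. ∎

### A.3 Number of means

*Proof of Theorem 3.* For part 1, let $b$ be an atom of $\mu$, and consider the compact space

$$
Z=\Big\{(a,y)\in\mathcal M^k\times\mathcal M:\ y\in\operatorname{FM}\Big(\mu+\sum_iw_i\delta_{a_i}\Big)\Big\}.
$$

By Lemma 1 there is a unique leg $v_i(a,y)$ from $y$ to $a_i$. The map $v_i$ has a closed graph and takes values in a compact set, so it is continuous. Hence $\operatorname{Exp}(tv_i)$ is a homotopy between the maps $y$ and $a_i$ from $Z$ to $\mathcal M$. In the same way, $y$ is homotopic to the constant map $b$. So each $a_i:Z\to\mathcal M$ is homotopic to $b$.

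Let $q:S\to\mathcal M$ be a finite cover carrying $\ell=\ell(\mathcal M)$ classes $u^1,\dots,u^\ell$ of positive degree with non-zero product. Let $f:\tilde Z\to S^k$ be the pull-back of $Z\to\mathcal M^k$. Its fibres are the sets of means. By homotopy lifting, $\mathrm{pr}_i\circ f$ is homotopic to a map into the finite set $q^{-1}(b)$. Thus $f^*$ kills the $k\ell$ classes $\mathrm{pr}_i^*u^j$. Their product is non-zero by the Künneth formula, so Lemma 2 gives a fibre with more than $k\ell$ points.

For part 2, the bound $(N-1)\ell+1$ follows by fixing the first point and applying part 1. For the other bound, define $Z\subset\mathcal M^N\times\mathcal M$ with all $N$ points free. The homotopies $\operatorname{Exp}(tv_i)$ deform the projection $f:Z\to\mathcal M^N$ into the diagonal. Hence $f^*$ kills every class that vanishes on the diagonal, and Lemma 2 gives a fibre with more than $z_N(\mathcal M)$ points. ∎

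### A.4 Number of restarts

*Proof of Proposition 4.* Embed $\mathcal M$ in a Euclidean space, and choose $\theta>0$ so that its $\theta$-neighbourhood retracts onto $\mathcal M$. Put $\tau=2c/N^2$. The open sets

$$
X_j=\{a:\Phi_a(y_j(a))<\min\Phi_a+\tau\}
$$

cover $\mathcal M^N$. Apply Lemma 1 with $r=\sqrt\tau$, in finitely many charts whose balls $B_1$ cover $\mathcal M$. For $a\in X_j$ and $y_0=y_j(a)$ it gives $\omega_i\le2C_1\sqrt{2c}$. If $c$ is small, independently of $N$, any two minimizing geodesics from $y_j(a)$ to $a_i$ are therefore at uniform distance less than $\theta$.

Fix $i$ and $j$, and for each $b\in X_j$ choose a minimizing geodesic $\gamma_b$ from $y_j(b)$ to $b_i$. Limits of minimizing geodesics are minimizing. So for all $a$ near $b$, every minimizing geodesic from $y_j(a)$ to $a_i$ is at distance less than $\theta$ from $\gamma_b$. Average the curves $\gamma_b$ with a partition of unity subordinate to these neighbourhoods. The result depends continuously on $a\in X_j$ and is at distance less than $\theta$ from each minimizing geodesic for $a$. Joining its ends to $y_j(a)$ and $a_i$ by segments and retracting gives a homotopy between $y_j$ and $\mathrm{pr}_i$ on $X_j$.

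Let $u$ generate $H^d(\mathcal M;\mathbb Z/2)$. Each of the $N-1$ classes $\mathrm{pr}_i^*u-\mathrm{pr}_1^*u$, $i\ge2$, vanishes on every $X_j$. Their product is non-zero, since it restricts to the top class of $\{a_1\}\times\mathcal M^{N-1}$. Hence $m>N-1$. ∎

### A.5 Positive length

*Proof of Theorem 5.* Fix a chart centred at $o$, and write tangent vectors in it as $v=(y,\xi)$.

**Step 1: An obstruction from the cut point.** We construct a closed oriented $d$-manifold $S$, a continuous map $q:S\to\mathcal M$, a map $\psi:S\to\mathbb S^d$ of degree $\pm1$, and a closed cube $Y\subset B_1$ centred at $o$, such that $(s,v)\mapsto\psi(s)$ is null-homotopic on the compact space

$$
Q=\{(s,v): s\in S,\ v\text{ is a leg from a point of }Y\text{ to }q(s)\}.
$$

Choose $\xi_0\in T_o\mathcal M$ that is not a leg. Choose $\rho>0$ so small that no vector in $T_o\mathcal M$ within distance $\rho$ of $\xi_0$ is a leg, and each $\xi$ with $|\xi|\le\rho$ is the only leg from $o$ to $\operatorname{Exp}(o,\xi)$. Let $\beta:\mathbb R^d\to\mathbb S^d$ be a continuous map that sends the open ball of radius $\rho$ homeomorphically onto $\mathbb S^d\setminus\{*\}$ and the rest to $*$.

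Fix a lift of $B_1$ to the universal cover $\tilde{\mathcal M}$, and let $\widetilde{\operatorname{Exp}}(v)$ be the end point of the lifted geodesic. Choose a compact connected smooth domain $\Omega\subset\tilde{\mathcal M}$ whose interior contains $\widetilde{\operatorname{Exp}}(y,\xi)$ whenever $y\in B_1$ and $|\xi|\le|\xi_0|+\rho$. Let $S$ be the double of $\Omega$, or $\Omega$ itself if it has no boundary, and regard $\Omega$ as a subset of $S$. Let $q$ be the folding map $S\to\Omega$ followed by the covering projection. Put $\psi(\widetilde{\operatorname{Exp}}(o,\xi))=\beta(\xi)$ for $|\xi|\le\rho$, and $\psi=*$ elsewhere on $S$. This map has degree $\pm1$.

For $(s,v)\in Q$ and $t\in[0,1]$, define

$$
H_t(s,v)=\begin{cases}\beta(\xi-t\xi_0)&\text{if }s\in\Omega\text{ and }s=\widetilde{\operatorname{Exp}}(v),\\ *&\text{otherwise.}\end{cases}
$$

The first case describes a closed subset of $Q$. Two continuous lifts of the same map agree on an open set, so the boundary points of this subset have $s\in\partial\Omega$. There $|\xi|>|\xi_0|+\rho$, and both formulas give $*$. Hence $H$ is continuous.

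Over $y=o$, the choice of $\rho$ gives $H_0=\psi$ and $H_1=*$. By compactness, if $Y$ is small enough, then $H_0$ is nowhere antipodal to $\psi$ and $H_1$ is nowhere antipodal to $*$. This yields a homotopy

$$
G_t:Q\to\mathbb S^d,\qquad G_0(s,v)=\psi(s),\quad G_1=*.
$$

We also take $Y$ to have Euclidean diameter at most $1/(2\sqrt d)$. By compactness and the injectivity of $\zeta$, there is $\eta>0$ such that, for all $(s,v),(s,v')\in Q$ and all $t$,

$$
|G_t(s,v)-G_t(s,v')|\ge1\quad\Longrightarrow\quad|\zeta(v)-\zeta(v')|\ge\eta. \tag{8}
$$

**Step 2: Confining the means.** Put $K=q(S)\cup\operatorname{supp}\mu\cup Y$, $R=\max_{x\in K}\operatorname{dist}(o,x)$ and $\rho_0=\inf_{y\notin Y}\operatorname{dist}(y,o)>0$. Choose $\lambda\in(0,1)$ with $\lambda R^2<(1-\lambda)\rho_0^2$. Since $o$ minimizes $\Phi_\mu$, every $y\notin Y$ and $a\in K^k$ satisfy

$$
\Phi_{\mu_a}(y)-\Phi_{\mu_a}(o)\ge(\varepsilon-w)\rho_0^2-wR^2>0 .
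$$

Thus all means of $\mu_a$ lie in $Y$.

For $s\in S^k$, write $\mu_s$ for $\mu_a$ with $a_i=q(s_i)$. Let $Z$ be the compact space of pairs $(s,y)$ with $y\in\operatorname{FM}(\mu_s)$. As in Appendix A.3, the leg $v_i(s,y)$ from $y$ to $q(s_i)$ is unique and continuous on $Z$.

Let $u_i\in H^d(S^k;\mathbb Q)$ be the pull-back of the top class of $\mathbb S^d$ under $\psi\circ\mathrm{pr}_i$. Then $u_1\cdots u_k\neq0$. The homotopies $G_t(s_i,v_i(s,y))$ show that each $u_i$ pulls back to zero on $Z$. By Lemma 2, some $\mu_s$ has at least $k+1$ means.

**Step 3: An ordered chain of means.** Let $\mathcal C=(\{0,1\}^d)^{\mathbb N}$ carry the product topology and the lexicographic order. The space is compact and the order relation is closed. Binary expansion of the coordinates gives a continuous surjection $\pi:\mathcal C\to Y$. The codes with a given prefix of length $n$ form an order interval, and $\pi$ maps this interval onto a closed dyadic subcube of generation $n$.

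We claim that there are $s\in S^k$ and codes

$$
c_1\le c_1'\le c_2\le c_2'\le\dots\le c_k\le c_k' \tag{9}
$$

such that $y_i=\pi(c_i)$ and $y_i'=\pi(c_i')$ are means of $\mu_s$ and

$$
\big|\zeta(v_i(s,y_i))-\zeta(v_i(s,y_i'))\big|\ge\eta\qquad(i=1,\dots,k). \tag{10}
$$

Give $S^k$ a metric and fix $h>0$. Take a partition of unity $\varphi_1,\dots,\varphi_J$ on $S^k$, with each $\varphi_j$ supported within distance $h$ of a point $s^j$. Choose a mean $y^j$ of $\mu_{s^j}$ and a code $c^j\in\pi^{-1}(y^j)$. Renumber so that $c^1\le\dots\le c^J$.

Split $[0,1]$ into consecutive intervals $I_1(s),\dots,I_J(s)$ of lengths $\varphi_1(s),\dots,\varphi_J(s)$, and set

$$
\varphi_{ij}(s)=k\cdot\operatorname{length}\Big(I_j(s)\cap\big[\tfrac{i-1}k,\tfrac ik\big]\Big).
$$

These functions are continuous, $\sum_j\varphi_{ij}=1$, and $\varphi_{ij}$ vanishes wherever $\varphi_j$ does. They respect the order, in the sense that

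$$
\varphi_{ij}(s)>0\ \text{ and }\ \varphi_{i+1,j'}(s)>0\quad\Longrightarrow\quad j\le j'. \tag{11}
$$

Average the homotopies in $\mathbb R^{d+1}$:

$$
\Gamma_i(s,t)=\sum_j\varphi_{ij}(s)\,G_t\big(s_i^j,\,v_i(s^j,y^j)\big).
$$

Then $\Gamma_i(s,1)=*$, and $\Gamma_i(s,0)\cdot\psi(s_i)>0$ if $h$ is small. Let $X_i$ be the open set of $s$ for which $\Gamma_i(s,t)\ne0$ for all $t$. Normalizing $\Gamma_i$ shows that $\psi\circ\mathrm{pr}_i$ is null-homotopic on $X_i$, so $u_i$ vanishes on $X_i$. Since $u_1\cdots u_k\ne0$, some $s$ lies in none of the sets $X_i$.

For this $s$ and each $i$, there is a time $t_i$ at which $\Gamma_i(s,t_i)$ is a vanishing convex combination of unit vectors. Two of the vectors with positive coefficients, say with indices $j_i<j_i'$, have negative inner product, and so are at distance at least $1$. Eq. 11 gives $j_i'\le j_{i+1}$.

Now let $h\to0$ along a sequence for which $s$, the times $t_i$, and the codes $c^{j_i}$ and $c^{j_i'}$ all converge. The points $s^{j_i}$ and $s^{j_i'}$ have the same limit as $s$. The limiting codes satisfy Eq. 9, and they represent means because $Z$ is closed. Continuity of $G$ and $v_i$, together with Eq. 8, gives Eq. 10.

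**Step 4: Counting inside a cube.** Fix a prefix, and let $r$ be the Euclidean diameter of its dyadic cube. The indices $i$ for which $c_i$ has this prefix are consecutive. If there are any, call them $i_0,\dots,i_1$. For $i_0\le i<i_1$, Eq. 9 shows that $c_i'$ has the prefix too. Thus $y_i$ and $y_i'$ lie within distance $r$ of the mean $y_{i_0}$. Lemma 1 with $\tau=0$ and Eq. 10 give

$$
\sum_{i=i_0}^{i_1}w_i\le w_{i_1}+\frac{C_1r}{\eta}. \tag{12}
$$

Let $b$ be the side length of $Y$. Suppose that $E\cap Y$ has Euclidean diameter at most $t$, where $0<t\le b$. Choose $n$ with $b2^{-n-1}<t\le b2^{-n}$. Then $E$ meets at most $3^d$ closed dyadic cubes of generation $n$, each of diameter at most $2\sqrt d\,t$. Summing Eq. 12 over their prefixes gives

$$
\sum_{i:\ y_i\in E}w_i\le3^d\Big(\max_iw_i+\frac{2\sqrt d\,C_1}{\eta}\,t\Big).
$$

For $t>b$, the sum on the left is at most $1\le t/b$. On $Y$, Euclidean distance is bounded by a constant times $\operatorname{dist}$. This proves Eq. 4, with $C$ independent of $\varepsilon$, $k$ and the weights.

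**Step 5: Passing to the limit.** For each $k$, apply Eq. 4 with $w_i=\lambda\varepsilon/k$, and put

$$
\nu_k=(1-\lambda)\delta_o+\frac\lambda k\sum_i\delta_{a_i},\qquad\sigma_k=\frac{\lambda\varepsilon}k\sum_i\delta_{y_i}.
$$

Along a subsequence, $\nu_k\to\nu$ and $\sigma_k\to\sigma$ weakly on $K$. Limits of means are means, so $\sigma$ is a measure of mass $\lambda\varepsilon$ supported on $\operatorname{FM}((1-\varepsilon)\mu+\varepsilon\nu)$. For open $E$, Eq. 4 gives

$$
\sigma(E)\le\liminf_k\sigma_k(E)\le C\operatorname{diam}E.
$$

Every set lies in an open set of almost the same diameter. Hence the diameters in any countable cover of the set of means sum to at least $\lambda\varepsilon/C$, which proves Eq. 5.

**Step 6: Closed manifolds.** If $\mathcal M$ is closed, Step 1 applies at every point. Choose finitely many of the resulting cubes whose concentric half-size cubes cover $\mathcal M$, and take $K=\mathcal M$. Steps 2–5 do not require the mean $o$ to be the centre of $Y$. They only require a positive lower bound on $\rho_0$, which is uniform for $o$ in the half-size cube. Thus $\lambda$ and $C$ can be chosen independently of $\mu$. ∎

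### A.6 A flat torus

*Proof of Proposition 6.* **The lattice.** Choose a lattice $L\subset\mathbb R^d$ such that no two non-zero vectors of $L$ are orthogonal, and every point of $\mathbb R^d$ has at most $d+1$ nearest lattice points.

Both properties hold outside countably many hyperplanes in the space of Gram matrices. This is clear for the first. If the second fails, some lattice points $n_j$ on a common sphere satisfy a minimal affine dependence with coefficients $c_j$, and then $\sum_jc_j|n_j|^2=0$. This linear condition on the Gram matrix is non-trivial, because some product of two affine functions vanishes at all but exactly one of the $n_j$.

Rotate and scale so that $e_1$ is a shortest non-zero vector of $L$. Write $y=(y_1,y^\perp)$, and let $O$ be the open ball of radius $b$ about $0$, with $b$ small. For $a\in\mathbb R^d/L$, let $\mathcal N(a)$ be the set of lifts of $a$ that are nearest to some point of $O$.

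Each point of $\mathbb R^d$ has a neighbourhood in which no new nearest lattice points appear. By periodicity and compactness, for small $b$ each $\mathcal N(a)$ is therefore contained in a translate of the set of lattice points nearest to a single point. So $\mathcal N(a)$ has at most $d+1$ elements. Their norms are bounded by some $R$, and their differences $n$ lie in a fixed finite subset of $L$. These differences satisfy

$$
|n^\perp|\le\kappa|n_1|,
$$

where $\kappa\ge1$ and $R$ depend only on $L$. In particular, the first coordinate totally orders $\mathcal N(a)$. We take $b<1/(3\kappa^2)$.

**The measure.** Let $\mu_0$ be $\delta_0$ plus arc length on the segment $\{(\frac12+t)e_1:|t|\le b\}$. The only lattice points nearest to $e_1/2$ are $0$ and $e_1$. Thus, for small $b$ and for $y$ in a neighbourhood of $0$ that does not depend on $b$,

$$
\operatorname{dist}^2\big(y,(\tfrac12+t)e_1\big)=|y-te_1|^2+\tfrac14-|y_1-t| .
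$$

Integrating over $t$ gives

$$
\Phi_{\mu_0}(y)-\Phi_{\mu_0}(0)\ \ge\ P(y):=2b\,y_1^2+(1+2b)|y^\perp|^2
$$

on that neighbourhood, with equality on $O$. Outside the neighbourhood, $\Phi_{\mu_0}$ is bounded below by a positive constant independent of $b$, while $\Phi_{\mu_0}(0)\to0$ as $b\to0$. So we can fix $b$ such that $0$ is the only mean of $\mu_0$.

Put $\mu=\mu_0/(1+2b)$. Then $(1-\varepsilon)\mu+\varepsilon\nu$ is proportional to $\mu_0+w\nu$, where $w=(1+2b)\varepsilon/(1-\varepsilon)$. Choose $\varepsilon_0$ so small that $w\le b$, that $Rw/(2b)<b$, and that all means lie in $O$ for every $\nu$.

**Eliminating the mean.** For a Borel selection $x(a)\in\mathcal N(a)$, put $\bar x=w\int x\,\mathrm d\nu$, and let $A=\operatorname{diag}(2b+w,\,1+2b+w,\dots,1+2b+w)^{-1}$. The quadratic function

$$
y\mapsto P(y)+w\int|y-x(a)|^2\,\mathrm d\nu(a)
$$

has the unique minimizer $A\bar x$, which lies in $O$ because $|A\bar x|\le Rw/(2b)$. Its minimum value is

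$$
\Psi(x)=w\int|x|^2\,\mathrm d\nu-\bar x^\top A\bar x .
$$

On $O$ this quadratic function is at least $\Phi_{\mu_0+w\nu}(y)-\Phi_{\mu_0}(0)$, with equality when $x$ selects lifts nearest to $y$. Hence, if $y$ is a mean and $x$ selects lifts nearest to $y$, then $x$ minimizes $\Psi$ and $y=A\bar x$.

**Comparing minimizers.** Let $x$ and $x'$ minimize $\Psi$. Let $x^+$ and $x^-$ be their pointwise maximum and minimum in the order of $\mathcal N(a)$. The vectors $p=\bar x^+-\bar x'$ and $p'=\bar x^+-\bar x$ lie in the cone $\{z:|z^\perp|\le\kappa z_1\}$. Expanding the quadratic term gives

$$
0\le\Psi(x^+)+\Psi(x^-)-\Psi(x)-\Psi(x')=-2p^\top Ap'\le-2p_1p_1'\Big(\frac1{3b}-\kappa^2\Big).
$$

So $p_1=0$ or $p_1'=0$. This means that $x\le x'$ or $x'\le x$ holds $\nu$-almost everywhere.

The matrix $A$ preserves the cone, so any two means satisfy $|y^\perp-y'^\perp|\le\kappa|y_1-y_1'|$. They also satisfy $|y_1|\le Rw/(2b)$. Filling the gaps by segments places all means on a curve of length at most $\sqrt{1+\kappa^2}\,Rw/b\le C_0\varepsilon$.

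If $\nu$ is supported on $k$ points, the minimizing selections form a chain in a product of $k$ totally ordered sets, each with at most $d+1$ elements. Such a chain has at most $kd+1$ elements, and each selection determines its mean. ∎

### A.7 Generic upper bound

*Proof of Proposition 7.* The distance of $F+\mathrm df$ is $\operatorname{dist}_f(y,a)=\operatorname{dist}(y,a)+f(a)-f(y)$. Fix $N$, and put $m=dN+2$ and

$$
\Phi(a,f,y)=\sum_{i=1}^N\operatorname{dist}_f^2(y,a_i),\qquad V(a,f)=\min_y\Phi(a,f,y).
$$

Call $(a,f,y_1,\dots,y_m)$ a *tie* if the $y_j$ are distinct minimizers of $\Phi(a,f,\cdot)$. The derivative of $\Phi(a,f,y_j)$ with respect to $f$ is the signed measure

$$
\chi_j=\sum_ir_{ji}(\delta_{a_i}-\delta_{y_j}),\qquad r_{ji}=2\operatorname{dist}_f(y_j,a_i).
$$

**Affine independence.** Suppose that $\sum_jc_j=0$ and $\sum_jc_j\chi_j=0$ at a tie. If $y_j$ is not a data point, the coefficient of $\delta_{y_j}$ shows that $c_j=0$. If $c\ne0$, the set $T=\{y_j:c_j>0\}$ is therefore a non-empty set of data points, and some $c_j$ is negative. We have $\chi_j(T)\le0$ when $c_j>0$, and $\chi_j(T)>0$ when $c_j<0$. Then $\sum_jc_j\chi_j(T)<0$, a contradiction. So the $\chi_j$ are affinely independent.

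**Reduction to finite dimensions.** Let $\mathcal B_n$ be the set of $f\in\mathcal U$ that admit a tie whose points $y_j$ are pairwise at distance at least $1/n$. This set is closed in $\mathcal U$. By Baire's theorem, it suffices to show that it has empty interior for all $n$ and $N$.

Fix $f_0\in\mathcal B_n$. The ties at $f_0$ with this separation form a compact set. Affine independence on a given finite-dimensional space of test functions is an open condition. Hence there is a finite-dimensional space $W\subset C^\infty(\mathcal M)$ on which the $\chi_j$ are affinely independent, for every tie with this separation and with $f$ near $f_0$.

**Dimension count.** Fix one such tie with $f\in f_0+W$, and let $\chi_1,\dots,\chi_m$ be its derivatives. Consider two ties $(a,f,y)$ and $(a',f',y')$ near it, with $f,f'\in f_0+W$. For each $j$,

$$
\Phi(a',f',y_j')-\Phi(a,f,y_j')\ \le\ V(a',f')-V(a,f)\ \le\ \Phi(a',f',y_j)-\Phi(a,f,y_j).
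$$

The function $\Phi$ is Lipschitz in $a$, and its derivative in $f$ is continuous in all variables. In local coordinates, both outer expressions therefore differ from $\chi_j(f'-f)$ by at most $C'|a'-a|+\theta|f'-f|$, where $\theta$ can be made arbitrarily small by shrinking the neighbourhood. Consequently,

$$
|(\chi_j-\chi_1)(f'-f)|\le2C'|a'-a|+2\theta|f'-f|\qquad(j=2,\dots,m).
$$

The common kernel $W_0\subset W$ of the functionals $\chi_j-\chi_1$ has codimension $m-1$. Let $\Pi$ be a linear projection of $W$ onto $W_0$. For small $\theta$ we obtain

$$
|f'-f|\le C''\big(|a'-a|+|\Pi(f'-f)|\big).
$$

The functions $f$ that occur in these ties thus form a Lipschitz image of a subset of a Euclidean space of dimension

$$
dN+\dim W-(m-1)=\dim W-1 .
$$

They form a null set in $f_0+W$. Countably many such neighbourhoods cover all the ties under consideration, so $\mathcal B_n\cap(f_0+W)$ is null near $f_0$. Hence $f_0$ is not an interior point of $\mathcal B_n$. ∎
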